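# ONLINE THOMPSON SAMPLING CAN CYCLE FOREVER ON I.I.D. GAUSSIAN CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OnlineTS is a Thompson sampling algorithm for generalized linear bandits that uses a batch Laplace approximation for $t_0$ rounds and a one-pass update afterwards. Its $\widetilde O(\sqrt T)$ regret bound requires $t_0$ to exceed a threshold depending on the confidence level and on the instance. We show that neither dependence can be removed. This holds for a well-specified logistic model in dimension three, with independent centered truncated Gaussian contexts, a fixed but large number of arms, and any isotropic Gaussian prior. On one such instance, the regret is linear with probability $e^{-\Theta(t_0)}$. The expected regret is therefore linear for every fixed $t_0$, and a warm start of order $\log T$ is necessary and sufficient for $\widetilde O(\sqrt T)$ expected regret. For each fixed prior and $t_0$, another instance, whose parameter lies far in the tail of the prior, gives linear regret with probability arbitrarily close to one. Three identically distributed arms suffice if Gaussian mixtures are allowed. The cause is the algorithm's own arm selection, which makes the mean gradient field non-conservative and can keep the estimator circling the true parameter.

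## 1 INTRODUCTION

One-pass posterior approximations make Thompson sampling (TS) inexpensive in generalized linear bandits. OnlineTS (Anonymous, 2026) maintains a Gaussian approximation, takes one Newton step per observation, and needs no bound on the parameter or the contexts. Its one tuning parameter beyond the prior is the warm-start length $t_0$. Under an eigenvalue condition, verified in that paper for truncated Gaussian contexts, the regret is $\widetilde O(\sqrt T)$ with probability $1-2\delta$ when
$$t_0\ge M_0\big(d\log(d\vee 3)+\log^2(1/\delta)\big).$$

The constant $M_0$ depends on the same unknown quantities that the algorithm was designed to avoid. It is natural to suspect that this is an artifact of the analysis. The logistic experiments of Anonymous (2026) are insensitive to $t_0$, even at $t_0=0$. The logistic loss is convex with bounded gradients, and Gaussian contexts supply information in every direction whatever the learner does. One might therefore expect a short warm start only to delay convergence.

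In this paper, we show that it can prevent convergence altogether. We construct a three-dimensional logistic bandit, within the Gaussian design of Anonymous (2026), on which OnlineTS has linear expected regret for every fixed $t_0$ and every isotropic Gaussian prior. We determine the order of the exponent in the failure probability. We also show that no choice of $t_0$ made without knowledge of the instance keeps that probability away from one. Table 1 summarizes the consequences.

The contexts are i.i.d. and the posterior precision grows linearly in every direction, so neither an adversary nor a lack of exploration is involved. The failure combines two effects. First, the selected arm depends on the current estimate, and the mean gradient acquires a small rotational component. Second, the one-pass update never revises curvature that it has already recorded. This stale curvature blocks motion toward the true parameter while permitting motion around it.

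Section 2 introduces the model and its mean dynamics, Section 3 constructs the instance, and Section 4 states the regret bounds. The appendices contain the proofs.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_A^2=v^\top Av$. The symbols $g,g_i,g_j'$ denote independent standard normal variables, with density $\phi$ and distribution function $\Phi$. The positive constants $c,C$ may change between lines.

### 1.2 Related works

**Table 1:** Warm-start requirements for logistic bandits with Gaussian contexts. The instance and prior are fixed in the first two rows, and the lower bounds hold on the instance of Theorem 4.1.

| Goal | Anonymous (2026) | This paper |
|---|---|---|
| Sublinear regret with probability $1-\delta$ | $t_0=O(\log^2(1/\delta))$ | $t_0=\Theta(\log(1/\delta))$ |
| $\widetilde O(\sqrt T)$ expected regret | $t_0=O(\log^2T)$, taking $\delta=1/T$ | $t_0=\Theta(\log T)$ |
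| One $t_0$ for all instances | not guaranteed | impossible |

**One-pass estimation.** The update in OnlineTS is the static extended Kalman filter. Bercu et al. (2020) and de Vilmarest & Wintenberger (2021) prove convergence of truncated versions on i.i.d. logistic data. Lee et al. (2026) analyze the untruncated update after a warm start, with a linear dependence on $\log(1/\delta)$ for fixed logistic designs. Our upper bound adapts these local analyses to the bandit setting. Our main contributions are the lower bounds.

**Failures of Thompson sampling.** Phan et al. (2019) obtain linear regret from specially chosen posterior approximations. Hamidi & Bayati (2020) show that uninflated linear TS can fail for a time exponential in the dimension. Vashishtha & Maillard (2026) prove linear regret for Laplace TS with a non-concave log-likelihood, and finite-horizon stalling in the logistic case. Guo & Xu (2025) exhibit non-convergent estimators under misspecification. In contrast, sufficiently diverse contexts allow even a greedy batch algorithm to succeed (Bastani et al., 2021). We know of no earlier example of permanent failure for a Laplace-type TS algorithm in a well-specified logistic model with i.i.d. diverse contexts.

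**The differential equation method.** We pass from mean dynamics to the stochastic recursion by the method of Ljung (1977) and Benaïm (1999). Its use for counterexamples in recursive identification goes back to Ljung et al. (1975).

## 2 PRELIMINARIES

### 2.1 Logistic bandits and OnlineTS

Let $\mu(u)=(1+e^{-u})^{-1}$. In round $t$, the learner sees $X_{t,1},\dots,X_{t,K}\in\mathbb R^d$, selects one context $x_t$, and receives $r_t\sim\mathrm{Bernoulli}(\mu(x_t^\top\theta^*))$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\mu(X_{t,a}^\top\theta^*)-\mu(x_t^\top\theta^*)\Big).$$

We call an instance *symmetric* if the contexts are independent across rounds and arms, and each arm has a fixed even density that is continuous and positive on $\{|x|\le L\}$ and zero elsewhere. We call it *Gaussian* if each arm has the law $\mathcal N(0,\Sigma_a)$, $\Sigma_a\succ0$, conditioned on this ball. These are conditions (T1) and (T2) of Anonymous (2026).

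OnlineTS starts from the prior $\mathcal N(\theta_0,\Omega_0^{-1})$ with $\Omega_0=\lambda I$. In round $t$, it draws $\tilde\theta\sim\mathcal N(\theta_{t-1},\Omega_{t-1}^{-1})$ and selects the context with the largest score $x^\top\tilde\theta$. For $t\le t_0$, $\theta_t$ is the maximum a posteriori (MAP) estimator and $\Omega_t$ is the Hessian of the negative log-posterior there. For $t>t_0$, with $u_t=x_t^\top\theta_{t-1}$,
$$\Omega_t=\Omega_{t-1}+\mu'(u_t)x_tx_t^\top,\qquad \theta_t=\theta_{t-1}+(r_t-\mu(u_t))\,\Omega_t^{-1}x_t. \tag{2.1}$$
For any fixed $\theta'$, put $V_t=|\theta_t-\theta'|^2_{\Omega_t}$ and $z_t=x_t^\top(\theta_{t-1}-\theta')$. Expanding the square gives
$$V_t\le V_{t-1}+\mu'(u_t)z_t^2+2(r_t-\mu(u_t))z_t+|x_t|^2_{\Omega_t^{-1}}. \tag{2.2}$$

### 2.2 Mean dynamics

Let $x=x(\tilde\theta)$ be the context selected by $\tilde\theta\ne0$, and define
$$F(\theta,\tilde\theta)=\mathbb E[\mu'(x^\top\theta)xx^\top],\qquad G(\theta,\tilde\theta)=\mathbb E[(\mu(x^\top\theta)-\mu(x^\top\theta^*))x].$$
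On a symmetric instance these functions are bounded, and they are continuous because ties have probability zero. We abbreviate $F(\theta)=F(\theta,\theta)$ and $G(\theta)=G(\theta,\theta)$.

An arm is selected whenever its score is positive and all other scores are negative. As in Lemma E.2 of Anonymous (2026), it follows that for every even $\psi\ge0$ and every arm $a$,
$$\mathbb E\psi(x(\tilde\theta))\ge2^{-K}\,\mathbb E\psi(X_a). \tag{2.3}$$

The mean dynamics of (2.1) are $\Omega\dot\theta=-G(\theta)$ and $\dot\Omega=F(\theta)$. With $H=\Omega/t$ and $s=\log t$, they become
$$\frac{d\theta}{ds}=-H^{-1}G(\theta),\qquad\frac{dH}{ds}=F(\theta)-H. \tag{2.4}$$

**Definition 2.1.** Consider (2.4) for any locally Lipschitz fields on an open set $U$, with $H\succ0$. A *trap* is a nonempty compact set $\mathcal K$ of states such that every solution starting in $\mathcal K$ reaches the interior of $\mathcal K$ at some positive time, without leaving $U$.

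## 3 PROPOSED INSTANCE

### 3.1 A closed path of descent

For $w$ in the open unit disc of $\mathbb R^2$ and $i\in\{1,2\}$, put $k_i=i+w_i$ and
$$m_i(w)=\mathbb E\big[g_i^2\,\mathbf 1\{g_ik_i>\max(0,g_{3-i}k_{3-i})\}\big],\qquad q(w)=(m_1(w)w_1,\ m_2(w)w_2).$$
The weights $m_i$ describe the competition between two Gaussian arms and a null arm. The field $q$ is not a gradient, which has the following consequence. Let $a_0=\mathbb E\mu'(g)$.

**Lemma 3.1.** *There are $b>0$ and a convex polygon*
$$\mathcal P=\{w:\rho_j(w)>0,\ j=1,\dots,N\},\qquad\rho_j(w)=1-\mathbf n_j^\top w,$$
*with closure in the open unit disc and with the following property. For one orientation of its boundary, the unit tangent $\tau_j$ of each side satisfies $(a_0w+b^2q(w)/4)^\top\tau_j<0$ on that closed side.*

### 3.2 The arms

Take $d=3$, $\theta^*=e_3$ and $K=N+4$, and identify $\mathbb R^2$ with the first two coordinates. For small $\kappa,\varepsilon>0$, consider the following independent arms:

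- a null arm, $X=0$;
- an isotropic arm, $X\sim\mathcal N(0,I_3)$;
- two push arms, $X=b\,g_i(e_i+i\varepsilon e_3)$ for $i=1,2$;
- $N$ wall arms, $X=(\kappa\varepsilon^2)^{-1}g_j'(e_3-\mathbf n_j/\varepsilon)$ for $j=1,\dots,N$.

We will later make their covariances positive definite and truncate them. Write $\theta=\theta^*+\varepsilon W$, where $W=(w,\xi)\in\mathbb R^2\times\mathbb R$.

**Lemma 3.2.** *As $\varepsilon\to0$, locally uniformly on $\mathcal P\times\mathbb R$,*
$$F(\theta)\to F^\circ(W)=\mathrm{diag}(F_1(w),D),\qquad G(\theta)/\varepsilon\to G^\circ(W)=(G_1(w),D\xi),$$
*where*
$$F_1=E(w)+B\nu^2\sum_j\rho_j^{-3}\mathbf n_j\mathbf n_j^\top,\qquad G_1=-f(w)+\nu^2\sum_j\big(\rho_j^{-2}-R(\rho_j)\big)\mathbf n_j.$$
*Here, with $p=2^{-N-1}$,*
$$f=-p\big(a_0w+b^2q/4\big),\qquad E=p\big(a_0I+b^2\mathrm{diag}(m_1,m_2)/4\big),\qquad D=p\,\mathbb E[g^2\mu'(g)].$$
*The constant $B$ is positive, the function $R$ is smooth and bounded, and $\nu^2$ is a fixed positive multiple of $\kappa$.*

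At distance about $\nu$ from a side, a wall arm contributes a gradient of order one and a curvature of order $1/\nu$. An estimator pressed against that side accumulates so much precision across it that it can only slide along it. It then reaches the next side, and the process repeats.

**Proposition 3.3.** *For sufficiently small $\nu$, system (2.4) with state $(W,H)$ and fields $(F^\circ,G^\circ)$ has a trap in $U=(\mathcal P\setminus\{0\})\times\mathbb R$.*

## 4 THEORETICAL RESULTS

### 4.1 Lower bounds

Throughout this subsection, $K=N+4$ is the absolute constant from Section 3.

**Theorem 4.1.** *There are a $K$-armed Gaussian logistic instance, with $d=3$ and $|\theta^*|=1$, and a constant $c_0>0$ with the following property. For every $\theta_0$ and $\lambda>0$, there is $C$ such that, for all $t_0\ge0$, OnlineTS satisfies*
$$\mathbb P\big(\mathrm{Reg}(T)\ge c_0T\ \text{ for all }T\ge C(t_0+1)\big)\ge e^{-C(t_0+1)}.$$
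*In particular, $\mathbb E\,\mathrm{Reg}(T)=\Omega(T)$ for every fixed $t_0$.*

The proof uses the sampling step only through $\tilde\theta-\theta_{t-1}\to0$ inside the trap. It therefore also covers greedy selection and variance inflation by any deterministic factor $o(t)$.

When the instance may depend on $t_0$, failure is no longer rare.

**Theorem 4.2.** *For every $\theta_0\in\mathbb R^3$, $\lambda>0$, $t_0\ge0$ and $\delta\in(0,1)$, there is a $K$-armed Gaussian logistic instance with $d=3$ on which OnlineTS satisfies*
$$\mathbb P\Big(\liminf_{T\to\infty}\mathrm{Reg}(T)/T>0\Big)\ge1-\delta.$$
*The product $L|\theta^*|$ is bounded by an absolute constant, while $\lambda|\theta^*|^2$ is taken large.*

### 4.2 A matching upper bound

**Theorem 4.3.** *For every symmetric logistic instance and every $\theta_0$ and $\lambda>0$, there are $c,C>0$ such that, for all $t_0\ge0$ and $T\ge2$,*
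$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{T(t_0+\log T)}+Ce^{-ct_0}T.$$
*Moreover, $\mathrm{Reg}(T)=o(T)$ with probability at least $1-Ce^{-ct_0}$.*

On the instance of Theorem 4.1, the probability of linear regret is thus $e^{-\Theta(t_0)}$. Taking $t_0$ to be a large multiple of $\log T$ gives expected regret $O(\sqrt{T\log T})$. Taking $t_0\le c\log T$, with $c$ small, gives expected regret $\Omega(T^{3/4})$. This proves the first two rows of Table 1.

### 4.3 The number of arms

**Proposition 4.4.** *Theorems 4.1 and 4.2 also hold with three identically distributed arms, if their common law may be a finite mixture of nondegenerate centered Gaussians conditioned on a ball.*

Three arms are the fewest for which this mechanism exists on a symmetric instance. With two arms, changing the signs of both contexts exchanges the winner. Hence $\mathbb E\psi(x(\tilde\theta))=\frac12\sum_a\mathbb E\psi(X_a)$ for every even $\psi$. The integrands defining $F$ and $G$ are even, so $G$ is then the gradient of a convex risk and no closed path of descent exists.

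## 5 CONCLUSION

The warm start of OnlineTS is needed for convergence itself, even in a well-specified model with i.i.d. Gaussian contexts. Its length must grow with the confidence level and must depend on the instance. These results are consistent with the theorems of Anonymous (2026) and show that both features of their threshold are necessary.

Our construction is asymptotic, uses very different covariances across arms, and has extreme constants. It does not predict failure at practical horizons. The cases of dimension two and of identically distributed Gaussian arms remain open.

## A PROOFS OF LEMMAS 3.1 AND 3.2

*Proof of Lemma 3.1.* Let $\varphi_0=\arctan(k_1/k_2)$. Polar coordinates give
$$m_1=\frac1\pi\int_{-\pi/2}^{\varphi_0}\cos^2\varphi\,d\varphi,\qquad m_2=\frac1\pi\int_{\varphi_0}^{\pi}\sin^2\varphi\,d\varphi.$$
Differentiating, we obtain
$$\operatorname{curl}q=w_2\partial_1m_2-w_1\partial_2m_1=(2w_1-w_2)\,\Gamma(w),\qquad\Gamma=\frac{k_1k_2}{\pi(k_1^2+k_2^2)^2}.$$
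Since $\nabla\Gamma(0)=(2,-11)/(125\pi)$, Green's theorem shows that the counterclockwise circulation of $q$ on $|w|=r$ is
$$\frac{\pi r^4}{4}(2\partial_1\Gamma-\partial_2\Gamma)(0)+O(r^5)=\frac{3r^4}{100}+O(r^5).$$

Fix $r<1/2$ for which this is positive. Let $e(\varphi)$ parametrize the unit circle clockwise, and put
$$\chi=-\frac1{2\pi}\int_0^{2\pi}q(re)^\top re'\,d\varphi>0.$$
There is a smooth periodic function $h$ with $a_0rh'=-\chi-q(re)^\top re'$, because the right side has mean zero. Along the curve $w(\varphi)=(r+b^2h(\varphi)/4)e(\varphi)$,
$$(a_0w+b^2q(w)/4)^\top w'=-b^2\chi/4+O(b^4).$$
For small $b$ this is negative, and the curve is strictly convex and surrounds the origin. By uniform continuity, any sufficiently fine inscribed polygon has the required property. $\square$

*Proof of Lemma 3.2.* We compute each arm's contribution by dominated convergence along an arbitrary sequence $(\varepsilon,W_\varepsilon)\to(0,W)$. This yields locally uniform convergence. The push scores are $b\varepsilon g_i(k_i+o(1))$. Each wall score tends to $\pm\infty$ according to the sign of $g_j'$. The null arm contributes nothing.

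*Isotropic arm.* In the limit, it is selected when its third coordinate is positive and every $g_j'$ is negative. Its contribution to $F$ tends to $\mathrm{diag}(pa_0,pa_0,D)$. Its contribution to $G/\varepsilon$ tends to this matrix times $W$.

*Push arm $i$.* In the limit, it is selected when the isotropic and wall scores are negative, an event of probability $p$, and $g_ik_i>\max(0,g_{3-i}k_{3-i})$. Also $X^\top(\theta-\theta^*)=b\varepsilon g_i(w_i+o(1))$. Its contributions tend to $pb^2m_ie_ie_i^\top/4$ and $pb^2m_iw_ie_i/4$.

*Wall arm $j$.* The variable $h=g_j'/(\kappa\varepsilon^2)$ has density $\kappa\varepsilon^2\phi(\kappa\varepsilon^2h)$. We have $X^\top\theta^*=h$ and $X^\top\theta=h\rho$, where $\rho=\rho_j+\varepsilon\xi$. Let $\Psi_\varepsilon(u)$ be the probability that all other scores are below $u$. For $u\neq0$, it tends to $4p\,\Phi(u)\mathbf 1\{u>0\}$. The contributions to $F$ and $G/\varepsilon$ are
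$$\kappa\int\phi(\kappa\varepsilon^2h)\,h^2\mu'(h\rho)\Psi_\varepsilon(h\rho)\,dh\ (\mathbf n_j-\varepsilon e_3)(\mathbf n_j-\varepsilon e_3)^\top,$$
$$\kappa\int\phi(\kappa\varepsilon^2h)\,h\big(\mu(h)-\mu(h\rho)\big)\Psi_\varepsilon(h\rho)\,dh\ (\mathbf n_j-\varepsilon e_3).$$
Both integrands decay exponentially in $|h|$, uniformly along the sequence. Use $\mu(h)-\mu(h\rho)=\mu(-h\rho)-\mu(-h)$, and substitute $u=h\rho_j$ in the limit. With $A=\int_0^\infty u\mu(-u)\Phi(u)\,du$, we obtain the stated terms with $\nu^2=4p\phi(0)A\kappa$ and
$$B=\frac1A\int_0^\infty u^2\mu'(u)\Phi(u)\,du,\qquad R(\rho)=\frac1A\int_0^\infty h\mu(-h)\Phi(h\rho)\,dh.\qquad\square$$

## B PROOF OF PROPOSITION 3.3

### B.1 The planar system

We first study
$$\Omega\dot w=-G_1(w),\qquad\dot\Omega=F_1(w), \tag{B.1}$$
where $\Omega$ is $2\times2$. This system is autonomous and invariant under a common rescaling of $t$ and $\Omega$. All constants in this subsection are independent of $\nu$ and uniform over the sides, which we number cyclically in the order of traversal.

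**Coordinates.** Chart $j$ has coordinates $(y,z)=(\rho_{j-1},\rho_j)$. In this chart, write $\Omega=\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix}$, and denote the components of the linear form $f$ and the quadratic form $E$ by subscripts.

The boundary is traversed with $z$ decreasing on side $j-1$ and $y$ increasing on side $j$. By Lemma 3.1, there is $c_1\in(0,1)$ such that $f_z\le-2c_1$ on side $j-1$ and $f_y\ge2c_1$ on side $j$. We also arrange that $E_{zz}\ge c_1$. Let $M-1$ bound the absolute values of all components of $f$ and $E$.

The next chart has coordinates $(\tilde y,\tilde z)=(z,\rho_{j+1})$. Its basis vectors are $\partial_{\tilde y}=\partial_z+l_1\partial_y$ and $\partial_{\tilde z}=l_2\partial_y$, with $l_2\ne0$. Choose
$$C_0>\max\Big\{\frac M{c_1},\frac{1+|l_1|}{|l_2|}\Big\},\qquad Q_z=M+1,\qquad Q_y=M+1+C_0(M+Q_z),$$
$$\sigma=\min\Big\{\frac{c_1}{4(M+Q_y)},\frac1{2C_0}\Big\}.$$

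Take $y_1\le c_1\sigma/(4M)$ so small that $v_j=(y_1,0)$ is interior to side $j$ and $f_z\le-3c_1/2$ between $(0,0)$ and $v_j$. Let $z_1$ be the $z$-coordinate of $v_{j-1}$. For small $r>0$, the region
$$\mathcal R=\big((0,r]\times(0,z_1+r]\big)\cup\big((0,y_1]\times(0,r]\big)$$
stays away from $w=0$ and from all other sides.

On $\mathcal R$, the other walls and the terms involving $R$ are $O(\nu^2)$, and we absorb them into $f$ and $E$. For small $r$ and then small $\nu$, the components remain bounded by $M$, we have $f_z\le-c_1$ on $\mathcal R$, and $f_y\ge c_1$ on its second rectangle. Put $P_y=f_y+(\nu/y)^2$ and $P_z=f_z+(\nu/z)^2$. Then (B.1) reads
$$\dot\alpha=E_{yy}+B\nu^2y^{-3},\qquad\dot\beta=E_{yz},\qquad\dot\gamma=E_{zz}+B\nu^2z^{-3},$$
$$\dot y=\frac{P_y-\beta P_z/\gamma}{\alpha-\beta^2/\gamma},\qquad\dot z=\frac{P_z-\beta P_y/\alpha}{\gamma-\beta^2/\alpha}. \tag{B.2}$$

Let $\mathcal S_j$ be the set of states with $\Omega\succ0$ satisfying, in chart $j$,
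$$|w-v_{j-1}|\le\sqrt\nu,\qquad y\ge\nu/\sqrt{Q_y},\qquad|\beta|\le C_0\gamma,\qquad\gamma\le\sqrt\nu\,\alpha.$$

**Lemma B.1.** *For small $\nu$, every solution starting in $\mathcal S_j$ reaches the interior of $\mathcal S_{j+1}$ in finite positive time. Until then, it stays in $\mathcal R$ and satisfies $y,z\ge\nu/\sqrt{Q_y}$.*

*Proof.* Restart the clock and rescale so that $\gamma(0)=1$. Then $\alpha\ge\nu^{-1/2}$. Follow the solution until it leaves $\mathcal R$, reaches $y=y_1$, or reaches $|\beta|=\sigma\alpha$. Up to this time,
$$|\beta|\le C_0+Mt\le C_0(1+c_1t)\le C_0\gamma.$$
Thus $\beta^2\le\alpha\gamma/2$, and the denominators in (B.2) lie in $[\alpha/2,\alpha]$ and $[\gamma/2,\gamma]$.

*Step 1: the wall forces stay bounded.* The inequalities $(\nu/y)^2\le Q_y$ and $(\nu/z)^2\le Q_z$ hold initially. At equality in the first, the numerator of $\dot y$ is at least $Q_y-M-C_0(M+Q_z)=1$. At equality in the second, the numerator of $\dot z$ is at least $Q_z-M-\sigma(M+Q_y)>0$. Both inequalities therefore persist. In particular, $|\dot y|\le C/\alpha$.

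*Step 2: the solution reaches side $j$.* Put $z_*=2\nu/\sqrt{c_1}$. When $z\ge z_*$, the numerator of $\dot z$ is at most $-c_1+c_1/4+c_1/4$. Hence $\dot z\le-c_1/(2\gamma)$ there. So $z$ decreases to $z_*$ and cannot exceed it afterwards. During the descent,
$$d\log\gamma\le\frac2{c_1}\big(M+B\nu^2z^{-3}\big)\,|dz|.$$
The integral of the right side over $z\ge z_*$ is bounded independently of $\nu$. Thus $\gamma$ stays bounded, and the descent takes time at most $t_1/2$ for a constant $t_1\ge1$.

On $[0,t_1]$, we have $y=O(\sqrt\nu)$ and $|\beta|=O(1)$, so the solution is not stopped. After time $t_1/2$, we have $\dot\gamma\ge B\nu^2z_*^{-3}$. Consequently,
$$\gamma(t)\ge ct/\nu\quad\text{and}\quad|\beta|/\gamma=O(\nu)\qquad\text{for }t\ge t_1. \tag{B.3}$$

*Step 3: the solution turns the corner.* For $t\ge t_1$, the solution lies in the second rectangle, and (B.3) gives $\dot y\ge c_1/(2\alpha)$. Since $\alpha$ is increasing and $y\le y_1$, it follows that $t-t_1\le2y_1\alpha(t)/c_1$. Therefore
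$$|\beta|\le C_0+Mt_1+\sigma\alpha/2<\sigma\alpha.$$
The solution can thus stop only at $y=y_1$. It does so at a finite time $t_2$, because $\dot\alpha\le C/\nu$ makes $\int dt/\alpha$ diverge.

Let $t'>t_1$ be the time at which $y=y_1/2$. Step 1 gives $y_1/2\le Ct_2/\alpha(t')$, and $\dot\alpha\le M+1$ on $[t',t_2]$. Hence $\alpha(t_2)\le Ct_2$. By (B.3), $\alpha/\gamma=O(\nu)$ at time $t_2$.

*Step 4: change of chart.* At time $t_2$,
$$\tilde\alpha=\gamma+2l_1\beta+l_1^2\alpha,\qquad\tilde\beta=l_2(\beta+l_1\alpha),\qquad\tilde\gamma=l_2^2\alpha.$$
Thus $|\tilde\beta|<C_0\tilde\gamma$ and $\tilde\gamma/\tilde\alpha=O(\nu)$. Moreover, $|w-v_j|=O(\nu)$ and $(\nu/\tilde y)^2\le Q_z<Q_y$. All four conditions defining $\mathcal S_{j+1}$ hold strictly. $\square$

### B.2 The trap

Fix such a $\nu$. Along the solutions of Lemma B.1, $pa_0I\preceq F_1\preceq(C/\nu)I$. For any $\Lambda>C/\nu$, set
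$$\mathcal K_1=\Big\{(w,H_1)\in\bigcup_j\mathcal S_j:\ \tfrac12pa_0I\preceq H_1\preceq\Lambda I\Big\}.$$
Each $\mathcal S_j$ is invariant under rescaling the matrix. The equation $dH_1/ds=F_1-H_1$ makes both matrix inequalities strict at positive times. Hence $\mathcal K_1$ is a trap for the planar system.

For the full system, write $H=\begin{pmatrix}H_1&J\\J^\top&H_2\end{pmatrix}$. We have $d(HW)/ds=F^\circ W-G^\circ-HW$, and the third coordinate of $F^\circ W-G^\circ$ is zero. Therefore the three quantities
$$J,\qquad H_2-D,\qquad(HW)_3=J^\top w+H_2\xi \tag{B.4}$$
all decay exactly as $e^{-s}$. When they vanish, $\xi=0$ and $(w,H_1)$ follows the planar system.

Let $\mathcal K$ consist of the states with $(w,H_1)\in\mathcal K_1$ for which each quantity in (B.4) has norm at most $\eta$. By compactness and continuous dependence on initial conditions, $\mathcal K$ is a trap for small $\eta>0$. $\square$

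## C PROOF OF THEOREM 4.1

Write $W_t=(\theta_t-\theta^*)/\varepsilon$ and $S_t=(W_t,\Omega_t/t)$. In the next lemma, the truncation set may be any centered ellipsoid.

**Lemma C.1.** *There are a compact $U_0\subset U$ and $\zeta>0$, depending only on $\mathcal K,F^\circ,G^\circ$, with the following property. Suppose that a symmetric instance with $\theta^*=e_3$ and $K\ge2$ satisfies, for some $\varepsilon>0$,*
$$\sup_{W\in U_0}\Big(\|F(\theta^*+\varepsilon W)-F^\circ(W)\|+|G(\theta^*+\varepsilon W)/\varepsilon-G^\circ(W)|\Big)\le\zeta. \tag{C.1}$$
*Then there are $c_0,c,C>0$, independent of the prior and of $t_0$, such that the following holds for $n\ge t_0\vee1$. Given any history with $S_n\in\mathcal K$, with probability at least $1-Ce^{-cn}$ we have $\mathrm{Reg}(T)\ge c_0T$ for all $T\ge4n$.*

*Proof.* By compactness, there are finitely many positive times, a margin $\eta'>0$, and a compact set $\mathcal C$ of states over $U$ with the following property. For every solution starting in $\mathcal K$, at one of these times its $\eta'$-neighborhood lies in $\mathcal K$, and until then this neighborhood lies in $\mathcal C$. Let $U_0$ be the projection of $\mathcal C$ onto the $W$ coordinates.

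While $S_{t-1}\in\mathcal C$, we have $\tilde\theta-\theta_{t-1}=O_P(t^{-1/2})$ and $(\Omega_t/t)^{-1}=(\Omega_{t-1}/(t-1))^{-1}+O(1/t)$. By (2.1), (C.1) and continuity,
$$S_t-S_{t-1}=t^{-1}\big(\mathcal V(S_{t-1})+\mathsf e_t+\mathsf m_t\big).$$
Here $\mathcal V$ is the limiting vector field and $\mathsf m_t$ is a bounded martingale difference. The error satisfies $|\mathsf e_t|\le C'\zeta+o(1)$, where $C'$ depends only on $\mathcal C$.

Start from $S_{n'}\in\mathcal K$, and let $s$ be the corresponding return time. By the maximal Azuma inequality, all partial sums of $\mathsf m_t/t$ after $n'$, stopped on leaving $\mathcal C$, have norm at most $\zeta$ except with probability $Ce^{-cn'}$. On this event, Gronwall's inequality keeps $S_t$ within $C''\zeta+o(1)$ of the solution until time $\lceil n'e^s\rceil$. The constant $C''$ does not depend on the instance, so we may choose $\zeta$ with $C''\zeta<\eta'/2$.

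For large $n'$, the process then stays in $\mathcal C$ and returns to $\mathcal K$. The successive return times grow geometrically. A union bound shows that $S_t\in\mathcal C$ for all $t\ge n$, except with probability $Ce^{-cn}$. Small $n$ are covered by increasing $C$.

The expected one-round regret of selecting by $\tilde\theta\neq0$ is continuous in $\tilde\theta$. It is positive when $\tilde\theta$ is not a multiple of $\theta^*$, because the contexts have full support near the origin. Since $w\ne0$ on $U_0$, the conditional expected regret is at least some $2c_0>0$ whenever $S_{t-1}\in\mathcal C$ and $t$ is large. Another application of Azuma's inequality, summed over $T\ge4n$, completes the proof. $\square$

**Choice of the instance.** Fix an interior point $(w^\circ,H_1^\circ)$ of $\mathcal K_1$. Put
$$W^\circ=(w^\circ,0),\qquad H^\circ=\mathrm{diag}(H_1^\circ,D),\qquad\theta^\circ=\theta^*+\varepsilon W^\circ.$$
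Then $(W^\circ,H^\circ)$ is interior to $\mathcal K$. Choose $\varepsilon$ so that the error in (C.1) is at most $\zeta/2$ and $|\theta^\circ|^2_{H^\circ}<\mu'(1)$. This is possible by Lemma 3.2 and because $|\theta^\circ|^2_{H^\circ}\to D<\mu'(1)$.

Add $\varepsilon'I$ to every covariance and truncate at radius $L$. On $\theta^*+\varepsilon U_0$, the original arms tie with probability zero. Dominated convergence along convergent sequences of parameters shows that $F$ and $G$ change uniformly by $o(1)$ as $\varepsilon'\to0$ and $L\to\infty$. We thus obtain a Gaussian instance satisfying (C.1).

Choose $u^\circ\in(0,1)$ with $(u^\circ)^2\mu'(u^\circ)=|\theta^\circ|^2_{H^\circ}$. Choose an orthonormal basis $o_1,o_2,o_3$ whose inner products with $(H^\circ)^{1/2}\theta^\circ$ are equal and positive. The vectors $x^{(i)}=(3/\mu'(u^\circ))^{1/2}(H^\circ)^{1/2}o_i$ satisfy
$$x^{(i)\top}\theta^\circ=u^\circ,\qquad\frac13\sum_{i=1}^3\mu'(u^\circ)x^{(i)}x^{(i)\top}=H^\circ. \tag{C.2}$$
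Take $L>\max_i|x^{(i)}|$. It remains to show that the algorithm can enter $\mathcal K$.

**Entry for large $t_0$.** Consider the following event during the first $t_0$ rounds. In round $t$, all contexts lie within $\eta''$ of $x^{(i)}$, where $i\equiv t\pmod 3$. The rewards follow a fixed string whose frequency of ones in each residue class is $\mu(u^\circ)+O(1/t_0)$. For fixed $\eta''>0$, this event has probability at least $e^{-Ct_0}$.

On this event, the negative log-posterior divided by $t_0$ is, on the unit ball about $\theta^\circ$, uniformly within $O(\eta''+1/t_0)$ of
$$\frac13\sum_i\Big(\log\big(1+e^{x^{(i)\top}\theta}\big)-\mu(u^\circ)x^{(i)\top}\theta\Big).$$
This function is strictly convex and is minimized at $\theta^\circ$. Convexity and (C.2) give $S_{t_0}\in\mathcal K$ when $\eta''$ is small and $t_0$ exceeds a constant $n_*$. After increasing $n_*$, Lemma C.1 with $n=t_0$ proves the theorem for $t_0\ge n_*$.

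**Entry for $t_0<n_*$.** Suppose first that the selected contexts cycle exactly through the $x^{(i)}$. Apply (2.2) with $\theta'=\theta^\circ$, so that $u_t=u^\circ+z_t$. Take any rewards during the warm start, and $r_t=\mathbf 1\{z_t\le0\}$ afterwards.

If $z_t>0$, then $z_t(1-\mu(u_t))\le1$ and $\mu(u_t)\ge1/2$. If $z_t\le0$, then $|z_t|\mu(u_t)\le|z_t|e^{1-|z_t|}\le1$ and $1-\mu(u_t)>1/4$. In both cases, the two middle terms of (2.2) sum to at most $-|z_t|/4$. Therefore
$$V_t+\frac14\sum_{s=t_0+1}^t|z_s|\le V_{t_0}+\sum_{s=t_0+1}^t|x_s|^2_{\Omega_s^{-1}}. \tag{C.3}$$

The right side is $O(t)$ because $\Omega_s\succeq\lambda I$. Hence $|z_s|$ is bounded by a constant on at least half of the visits to each $x^{(i)}$, which gives $\Omega_t\succeq ctI$. The right side of (C.3) is then $O(\log t)$. It follows that $\theta_t\to\theta^\circ$ and, by (C.2), $\Omega_t/t\to H^\circ$.

Choose $n$ so large that $S_n$ is interior to $\mathcal K$ and the probability in Lemma C.1 is at least $1/2$. With the reward string held fixed, $S_n$ is continuous in the selected contexts. Hence $\mathbb P(S_n\in\mathcal K)>0$. There are finitely many $t_0<n_*$, so increasing $C$ proves the theorem. $\square$

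## D PROOF OF THEOREM 4.2

**Change of coordinates.** Fix an interior point $(w^\circ,H_1^\circ)$ of $\mathcal S_1$, and define $W^\circ$ and $\theta^\circ$ as before. Write $\theta=y\theta^\circ+(v,0)$, with $v\in\mathbb R^2$, so that $y=1+\varepsilon\xi$. In this appendix, the subscripts $y,v$ refer to these coordinates. In particular, $G_y=\theta^{\circ\top}G$.

Let $\bar\Omega$ be the quadratic form $\sigma y^2+v^\top H_1^\circ v$, for a small $\sigma>0$. We use the arms of Section 3 with $\varepsilon'I$ added to their covariances, truncated to $\{x^\top\bar\Omega^{-1}x\le\bar L^2\}$.

Put $\Upsilon=(n\bar\Omega/\lambda)^{1/2}$. The map $(x,\theta)\mapsto(\Upsilon^{-1}x,\Upsilon\theta)$ preserves all scores and rewards. It turns this design into a Gaussian instance with $L=\bar L\sqrt{\lambda/n}$, for which $L|\theta^*|$ does not depend on $n$ or $\lambda$. It also turns the prior with mean $\Upsilon^{-1}\theta_0$ and precision $n\bar\Omega$ into the given prior.

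We may therefore work with the fixed design and prior precision $n\bar\Omega$. By Lemma C.1, it suffices to show that, for some fixed $T_1>0$,
$$\mathbb P(S_{\lfloor nT_1\rfloor}\in\mathcal K)\to1\qquad(n\to\infty). \tag{D.1}$$

Let $\mathcal B=\{|w-w^\circ|\le r_0,\ |\xi|\le1\}$, with $r_0$ so small that $\mathcal B\subset U$. The parameters are chosen in the order $T_1,\Lambda,\eta,\zeta,\varepsilon,\varepsilon',\sigma,\bar L$. We require $\varepsilon\le\zeta\le1$, and we require (C.1) on $U_0\cup\mathcal B$. The estimates below are uniform over truncation sets containing a sufficiently large ball, so choosing $\bar L$ last is legitimate.

**Limit paths.** As $n\to\infty$, the state $(\theta_{t_0},\Omega_{t_0}/n)$ tends to $(0,\bar\Omega)$. Subsequent increments are $O(1/n)$. By Azuma's inequality, the martingale parts of $(\theta_{\lfloor nt\rfloor},\Omega_{\lfloor nt\rfloor}/n)$ vanish uniformly on $[0,T_1]$ in probability.

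By the Arzelà–Ascoli theorem, any sequence of paths with vanishing martingale parts has a subsequence with a Lipschitz limit. This limit starts at $(0,\bar\Omega)$ and satisfies $\Omega\dot\theta=-G_t$ and $\dot\Omega=F_t$ almost everywhere. Here $(F_t,G_t)=(F(\theta),G(\theta))$ when $\theta\ne0$. At $\theta=0$, it is a limit of averages of $(F(0,\tilde\theta),G(0,\tilde\theta))$. To prove (D.1), it suffices to show that every such limit has $(W,\Omega/T_1)$ in the interior of $\mathcal K$ at time $T_1$. We will use
$$\dot y=-\frac{G_y-\Omega_{yv}\Omega_{vv}^{-1}G_v}{\Omega_{yy}-\Omega_{yv}\Omega_{vv}^{-1}\Omega_{vy}}. \tag{D.2}$$

**Reaching $\mathcal B$.** We claim that $G_y\le-c_2$ on
$$\{-c_2\le y\le1-\varepsilon/2,\ |v|\le c_2\}$$
for some $c_2>0$ independent of $\sigma$.

At $\theta=0$, we have $-G_y=\mathbb E\psi(x(\tilde\theta))$ for the even function $\psi(x)=(x^\top\theta^\circ)(\mu(x^\top\theta^*)-1/2)$. By (2.3), applied to the isotropic arm, the expected positive part is bounded below independently of $\varepsilon$ and $\tilde\theta$. Before regularization, $\psi\ge0$ on the push and wall arms, and its negative part has mean $O(\varepsilon)$ on the isotropic arm. Thus $G_y$ is negative near $\theta=0$, uniformly in $\tilde\theta$, when $\varepsilon$ and $\varepsilon'$ are small.

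For $y>0$, the selection made by $y\theta^\circ$ does not depend on $y$, so $G_y(y\theta^\circ)$ is increasing. On $\mathcal B$, (C.1) gives
$$G_y/\varepsilon=D\xi+O(\zeta), \tag{D.3}$$
which is negative at $y=1-\varepsilon/2$. Continuity and compactness now prove the claim.

The fields $F_t,G_t$ are bounded independently of $\sigma$. On any interval $[0,C'\sigma]$ with $C'$ fixed, we have $\Omega_{yv}=O(\sigma)$, $\Omega_{yy}\ge\sigma$ and $\Omega_{vv}\succeq H_1^\circ$. Block inversion gives $\dot v=O(1)$, and hence $v=O(\sigma)$. By (D.2), as long as $y\le1-\varepsilon/2$ and $\sigma$ is small,
$$\dot y\ge\frac{c_2}{2(\sigma+Ct)}.$$
For $C'$ large, this shows that $y$ reaches $1-\varepsilon/2$ at a time $t_1\le C'\sigma$. At this time, $\xi=-1/2$ and $W$ is interior to $\mathcal B$.

**Remaining in $\mathcal B$.** From now on, the constants in $O(\cdot)$ depend only on $\mathcal B,H_1^\circ,F^\circ,G^\circ$. The symbol $o(1)$ refers to $\sigma\to0$ with the earlier parameters fixed.

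Put $Y=\Omega(W-W^\circ)$. Since $\bar\Omega\theta^\circ\to0$, we have $Y(t_1)=o(1)$. Also $\dot Y=F(\theta)(W-W^\circ)-G(\theta)/\varepsilon$. On $\mathcal B$, this derivative is $O(1)$ and its third coordinate is $O(\zeta)$. Thus, in standard coordinates and for $t\le T_1\le 1$ up to the exit from $\mathcal B$,
$$Y=O(t)+o(1),\qquad Y_3=O(\zeta)+o(1),$$
$$\Omega=\mathrm{diag}\big(H_1^\circ+O(t),\,Dt\big)+O(\zeta)+o(1). \tag{D.4}$$
The first two rows of $Y=\Omega(W-W^\circ)$ give $w-w^\circ=O(t+\zeta)+o(1)$. Hence $w$ cannot cause an exit when $T_1$ and $\zeta$ are small.

We also have $\Omega_{yv}=O(\zeta)+o(1)$ and $G_v/\varepsilon=O(1)$. By (D.2) and (D.3), $\dot\xi$ has the sign of $-\xi$ when $|\xi|=1$. Hence $\xi$ cannot cause an exit either.

Choose $T_1$ small enough that (D.4) places $w$ and the upper left block of $\Omega(T_1)$ in the interior of $\mathcal S_1$, with that block exceeding $pa_0T_1I$. Choose $\Lambda$ larger than a bound on the norm of this block divided by $T_1$. For $H=\Omega(T_1)/T_1$, each quantity in (B.4) is $O(\zeta/T_1)+o(1)$. It is smaller than $\eta$ for small $\zeta$ and $\sigma$. The state is therefore interior to $\mathcal K$, proving (D.1). $\square$

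## E PROOF OF THEOREM 4.3

We may assume that $t_0$ is large, since other values are covered by increasing $C$. Fix a small $\eta>0$, and put $\epsilon_t=r_t-\mu(x_t^\top\theta^*)$.

By (2.3), the conditional second moment of $x_t$ is at least $cI$. Azuma's inequality, applied entrywise, shows that except with probability $Ce^{-c\eta^2t_0}$,
$$\sum_{s\le t}x_sx_s^\top\succeq ctI\ \text{ for all }t\ge t_0,\qquad\Big|\sum_{s\le t_0}\epsilon_sx_s\Big|\le\eta t_0.$$
On the ball $|\theta-\theta^*|\le1/(4L)$, the negative log-posterior at time $t_0$ then has Hessian at least $ct_0I$. Its gradient at $\theta^*$ has norm at most $2\eta t_0$. Consequently, $|\theta_{t_0}-\theta^*|\le C\eta$.

Apply (2.2) with $\theta'=\theta^*$, so that $V_{t_0}\le C\eta^2t_0$. Until $\theta_t$ leaves the ball, we have $|z_t|\le1/4$ and $\mu'(u_t)\ge c_3>0$. Since $|\mu''|\le\mu'$,
$$\big(\mu(u_t)-\mu(u_t-z_t)\big)z_t\ge e^{-1/4}\mu'(u_t)z_t^2\ge\tfrac34\mu'(u_t)z_t^2.$$
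It follows that
$$V_t\le V_{t-1}+\big(2\epsilon_tz_t-c_3z_t^2/2\big)+|x_t|^2_{\Omega_t^{-1}}.$$

By Hoeffding's lemma, $\exp\big(c_3\sum_{s=t_0+1}^t(2\epsilon_sz_s-c_3z_s^2/2)\big)$ is a supermartingale. Ville's inequality bounds all these sums by $\eta^2t_0$, except with probability $e^{-c_3\eta^2t_0}$. Up to and including the exit time, $\Omega_t\succeq ctI$. Therefore
$$|\theta_t-\theta^*|^2\le C\,\frac{\eta^2t_0+\log(t/t_0)}{t}. \tag{E.1}$$
For small $\eta$ and large $t_0$, this is less than $(4L)^{-2}$, so no exit occurs.

The regret in one round is at most $(L/2)|\tilde\theta-\theta^*|$. On the event just constructed, $|\tilde\theta-\theta_{t-1}|$ is at most $Ct^{-1/2}$ times the norm of a standard Gaussian vector. Hence $\tilde\theta\to\theta^*$ almost surely on this event, and the regret is $o(T)$ there.

For the expectation, sum (E.1) after taking square roots, charge one unit for each warm-start round, and charge $T$ on the exceptional event. $\square$

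## F PROOF OF PROPOSITION 4.4

Draw all three contexts from a mixture of the laws in Section 3.2. Give weight $\omega$ to each push law, $1/4$ to the isotropic law, $1/(4N)$ to each wall law, and $1/2-2\omega$ to the null law. We repeat the computation of Lemma 3.2. A nonzero context is selected with probability equal to the square of the score distribution function at its own score.

At a fixed score $u\ne0$, this distribution function tends to
$$\Psi(u)=\tfrac18+\tfrac14\Phi(u)+\tfrac12\mathbf 1\{u>0\}.$$
The isotropic law therefore contributes $\mathrm{diag}(a_1,a_1,D)$ to $F^\circ$, and this matrix times $W$ to $G^\circ$, where
$$a_1=\tfrac34\mathbb E[\mu'(g)\Psi(g)^2],\qquad D=\tfrac34\mathbb E[g^2\mu'(g)\Psi(g)^2]\le\tfrac3{16}<\mu'(1).$$
The wall integrals now run over $\mathbb R$ with weight $\Psi^2$. The same substitution gives the same form, with new positive constants and a new smooth bounded $R$.

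At the score of push type $i$, the distribution function tends to
$$\Psi_i=\tfrac14+(\tfrac12-2\omega)\mathbf 1\{g>0\}+\omega\Phi(g)+\omega\Phi(gk_i/k_{3-i}).$$
Thus $pm_i$ is replaced by $3\omega\tilde m_i$, where $\tilde m_i=\mathbb E[g^2\Psi_i^2]$. We have
$$\mathbb E[g^2\Phi(gk_i/k_{3-i})]=\tfrac12,\qquad\mathbb E[g^2\mathbf 1\{g>0\}\Phi(gk_i/k_{3-i})]=m_i.$$
Expanding the square gives $\tilde m_i=c(\omega)+\omega m_i+O(\omega^2)$ uniformly in $w$, where $c(\omega)$ does not depend on $w$.

For small $\omega$, the field $(\tilde m_1w_1,\tilde m_2w_2)$ therefore has positive circulation on the circle used in Lemma 3.1. Neither this field nor $a_1$ depends on $N$, so the proof of that lemma supplies $b$ and $\mathcal P$.

The limiting system now has the form treated in Appendix B, with $a_1$ in place of $pa_0$. In the regularization step, ties occur only between null contexts, whose contributions vanish. In Appendix D, (2.3) is applied to the isotropic component, which has weight $1/4$. All other steps of Appendices C and D apply unchanged. $\square$
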